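# Removing the Order from Semantics-Guided Synthesis Problems

Claude

*Autonomous unpublished manuscript*

In the SemGuS$^\mu$ framework of Murphy, Johnson, Reps, and D'Antoni, a user defines a programming language by rules that may contain negation, and must also put the semantic relations in a total order. The order decides how fixed points nest, so it can decide whether a program is correct. This requirement prompts a question: *what can be specified if the user supplies no order, or only part of one?*

We answer it exactly, for every background theory with Booleans and a constant in each sort. If every relation must have the same meaning under all orders, the expressible properties are those definable both by a Büchi game and by a co-Büchi game. If only the verdict must be the same, they are the properties of alternation depth at most two. Partial orders characterize all higher ambiguous classes and alternation depths in the same way. Over linear integer arithmetic these classes are distinct: Büchi objectives need no order, but some objectives with a single fairness assumption do. We also determine what a positive specification can express under an arbitrary set of orders. Finally, all of $\mu$CLP becomes expressible once a small fraction of the orders may give a wrong answer. Beyond alternation depth two, the best fraction attainable with $N$ relations is $2^{-N+O(\log N)}$.

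## 1 INTRODUCTION

A synthesis problem asks for a program that meets a specification. In Semantics-Guided Synthesis (SemGuS) [6], the problem also defines the programming language, through a grammar and a set of Horn clauses. The clauses have a least solution, so the user need not say how they are to be evaluated.

Murphy et al. [12] extended SemGuS to games and reactive systems. Their framework, SemGuS$^\mu$, allows negation in rules and requires a total order on the semantic relations. They proved that verification in this framework matches validity in the fixed-point logic $\mu$CLP [15], and showed by example that changing the order can change the semantics. A user can therefore write the right rules and still define the wrong language.

There are known sufficient conditions for reordering a given system of equations safely [10, 13]. We ask instead which properties have *some* definition that survives reordering. The question has two readings. One may require that every semantic relation keep its meaning, or only that the specification keep its truth value.

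Table 1 gives the answers. Here $\Sigma_k$ and $\Pi_k$ are the levels of the fixed-point hierarchy, $\Delta_k=\Sigma_k\cap\Pi_k$, and $\mathrm{AD}_k$ is alternation depth at most $k$.

*Table 1. What can be expressed without a total order.*

| What must agree | All orders | All completions of a partial order of height $h$ | All but an $\varepsilon$-fraction of orders |
|---|---|---|---|
| Every relation | $\Delta_2$ | $\Delta_{h+1}$ | all of $\mu$CLP |
| The verdict | $\mathrm{AD}_2$ | $\mathrm{AD}_{h+1}$ | all of $\mu$CLP |

*Contributions.* We assume throughout that the theory has Booleans and a constant in each sort.

- We prove the first two columns of Table 1 (§§4.1–4.2). In particular, each class $\Delta_k$ with $k\ge2$ has a normal form: two chains of equations that may be interleaved arbitrarily.
- We separate these classes over linear integer arithmetic (LIA), and show that order-independent semantics over LIA have no effective syntax (§4.3).
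- We determine how hard it is to check that an unordered semantics, or its verdict, is unaffected by the order (§4.4).
- We characterize what positive specifications express under any set of orders (§5.1).
- We prove the last column of Table 1 and give optimal failure rates (§5.2).

§6 covers earlier work, and §7 concludes. Proofs are in Appendix A.

## 2 OVERVIEW

### 2.1 Büchi: Letting the Specification Detect the Order

Consider a robot that must reach a target again and again, as in [12, §2.3]. A state $s$ contains the robot's strategy, its position, and the target. In equational form, the rules are

$$
\begin{aligned}
\mathit{Win}(s)&=_\nu \mathit{Goal}(s)\wedge\forall s'.\,\mathit{New}(s,s')\Rightarrow\mathit{Reach}(s')\\
\mathit{Reach}(s)&=_\mu \mathit{Win}(s)\vee\exists s'.\,\mathit{Move}(s,s')\wedge\mathit{Reach}(s').
\end{aligned}
$$

With $\mathit{Win}$ first, these equations express the intended objective. With $\mathit{Reach}$ first, and a new target always available, they reject every strategy.

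To remove the dependence, take one $\mu$-relation $U$ and one $\nu$-relation $V$, each with an extra argument ranging over $\{0,1,2\}$.

- Set $U_0=V_0$ and $V_0=U_0$. Then $U_0$ is true exactly when $V$ comes first.
- Give $V_1$ and $U_1$ the equations of $\mathit{Win}$ and $\mathit{Reach}$. These are correct when $V$ comes first.
- Give $U_2$ and $V_2$ the dual equations, for $\neg\mathit{Win}$ and $\neg\mathit{Reach}$. These are correct when $U$ comes first.

The specification $(U_0\wedge V_1(s))\vee(\neg U_0\wedge\neg U_2(s))$ is correct under both orders.

### 2.2 Races: Making Every Relation Independent

In §2.1, the meanings of $U$ and $V$ still depend on the order. Suppose, however, that a property and its complement both have co-Büchi games. Each game has a penalty event that its winner incurs only finitely often.

Let one player argue for the property and the other against it, switching games at each penalty. The player who is right can force finitely many switches, and the order matters only on plays with infinitely many. This settles the initial position. It does not settle positions in which both players have already spoiled their own games.

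We handle those positions by letting one player *reset* his game to the claim "every input satisfies the property or its complement." This claim is true, so he can always reach a position with an ordinal rank. Every position can then be won with finitely many switches.

## 3 RULE SETS AND ORDERS

Fix a many-sorted signature and a class $\mathcal K$ of structures for it, such as the single standard model of LIA. We assume a Boolean sort and a constant in every sort. A *query* assigns a relation of a fixed type to each structure in $\mathcal K$. A definition of a query must be correct in all these structures.

### 3.1 Signed Systems and Their Games

A *signed system* is a finite set of equations $X(\bar x)=_{\sigma(X)}F_X$, where $\sigma(X)\in\{\mu,\nu\}$ and $F_X$ is a first-order formula positive in the defined variables. Adding a total order, with the first variable outermost, gives a $\mu$CLP. A *block* of the order is a maximal run of variables of one sign.

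We use the standard evaluation game on formulas in negation normal form. Eve chooses at $\vee$ and $\exists$, and Adam chooses at $\wedge$ and $\forall$. A background literal ends the play, and Eve wins if it is true. An atom $X(\bar a)$ is unfolded to $F_X(\bar a)$. Eve wins an infinite play if, among the variables unfolded infinitely often, the first in the order has sign $\nu$.

**Fact 3.1** ([3, 5]; see [8] for a version for $\mu$CLP). *Over any structure, the game is determined. A positive formula holds in the solution of the ordered system if and only if Eve wins from it.*

Instead of an order, one may give *priorities*, odd for $\mu$ and even for $\nu$, with smaller priorities first. The class $\Sigma_k$ consists of the queries defined by a positive formula over a system with priorities in $\{1,\dots,k\}$. The class $\Pi_k$ consists of their complements, which corresponds to priorities in $\{2,\dots,k+1\}$. Thus $\Sigma_2$ describes co-Büchi games and $\Pi_2$ describes Büchi games. We write $\Delta_k=\Sigma_k\cap\Pi_k$.

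### 3.2 Semantics as Rule Sets

*Definition 3.2 (Rule set).* A *rule set* has finitely many relations, each with one rule $R(\bar x)\leftarrow\varphi_R$, where $\varphi_R$ is first-order. Its dependency graph has an edge $R\to S$ for each occurrence of $S$ in $\varphi_R$, and the edge is negative if the occurrence is. Every cycle must contain an even number of negative edges. A *specification* is any first-order formula over the relations, possibly with free variables.

The condition on cycles is that of [12, Definition 3.3]. A *component* is a strongly connected component of the graph. Each component divides into two *sides*, one possibly empty, so that its negative edges are exactly those between the sides.

Following [12, §4.3], an ordered rule set gets its meaning from its *encoding*. This signed system has the equations $R=_\mu\varphi_R$ and $\overline R=_\nu\neg\varphi_R$, with negations pushed inward and each $\neg S$ replaced by $\overline S$. Both $R$ and $\overline R$ take the place of $R$ in the order.

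A component contributes two dual *sheets* to the encoding. Each consists of the variables $R$ from one side and the variables $\overline R$ from the other. A play stays in one sheet until it leaves the component. Hence the tie between $R$ and $\overline R$ is immaterial, and their solutions are complementary.

Conversely, a signed system becomes a rule set when its $\nu$-variables are replaced by their complements. By adding vacuous disjuncts $\bot\wedge Y(\ldots)$, we always regard it as a single component whose sides are the two signs.

The class $\mathrm{AD}_k$ consists of the queries defined by a specification over an ordered rule set with at most $k$ blocks on each sheet. In particular, $\mathrm{AD}_1$ corresponds to stratified negation.

*Remark (Grammars).* A SemGuS$^\mu$ semantics is a rule set over a signature with sorts for terms. Every rule set is in turn a semantics for a one-term grammar, as in [12, Theorem 4.8].

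Over LIA, our constructions also apply to whole languages. Number the terms computably. Horn clauses define the constructors on numbers and, by structural recursion, the number of a term. Apply the construction to the numbered semantics, give each nonterminal a copy with the term as an idle argument, and evaluate that copy at the term's number. The added Horn clauses are unaffected by the order.

### 3.3 Partial Orders

The relative order of different components does not matter (Lemma A.1), so we do not ask the user to specify it.

*Definition 3.3 (Declaration, height).* A *declaration* is a strict partial order $\prec$ that compares only relations in the same component. A chain is *alternating* if consecutive members lie on opposite sides. The *height* of $\prec$ is the largest number of members of an alternating chain. A *completion* is a total order extending $\prec$.

The empty declaration has height one.

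*Definition 3.4 (Independence, invariance).* A rule set with a declaration is *order-independent* if each relation has the same meaning under all completions. A specification over it is *order-invariant* if it defines the same query under all completions.

### 3.4 Placements and Probes

Let $f$ be a sign-preserving map from the variables of a signed system to a set $W$ of signed symbols. To *place* the system on $W$, give each symbol a tag and enough further arguments, and define it by cases on the tag. Each variable $X$ becomes one case of $f(X)$, and unused cases are false. The game is unchanged, except that unfolding $X$ counts as unfolding $f(X)$.

Several systems can be placed on $W$ side by side. To place a system *on an alternating chain*, map its successive priorities to the successive members of the chain.

For a $\mu$-symbol $u$ and a $\nu$-symbol $v$, place $P=_\mu P'$ on $u$ and $P'=_\nu P$ on $v$. Then $P$ holds exactly when $v$ precedes $u$. We call $P$ a *probe* and write it $[v<u]$.

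## 4 SPECIFYING WITH A PARTIAL ORDER

Throughout this section $h\ge1$. For $h=1$, both constructions below produce the empty declaration.

### 4.1 Order-Independent Semantics

**Theorem 4.1 (Independence captures the ambiguous classes).** *A query is defined by a specification over an order-independent rule set whose declaration has height at most $h$ if and only if it belongs to $\Delta_{h+1}$.*

Here is the construction. Given $Q\in\Delta_{h+1}$, take the disjoint union of $\Sigma_{h+1}$ systems for $Q$ and its complement. Name the two defining formulas by new variables $A(\bar x)$ and $B(\bar x)$ of priority 1. Add, also with priority 1,

$$C=_\mu\forall\bar x.\,A(\bar x)\vee B(\bar x).$$

Using tags, merge all variables of priority 1 into one variable $T$. Let $a(\bar x)$, $b(\bar x)$, and $c$ be the arguments of $T$ that represent $A(\bar x)$, $B(\bar x)$, and $C$. Let $Z$ range over the remaining variables.

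Write $F^\partial$ for the dual of $F$, obtained by exchanging $\wedge$ with $\vee$ and $\forall$ with $\exists$, and negating background literals. Write $\bar\sigma$ for the opposite sign. Define the substitutions

$$
\begin{aligned}
e_q&=[\,T(\cdot)\mapsto\mathit{Lt}(\cdot,q),\;Z(\cdot)\mapsto Z^E(\cdot,q)\,]\\
d_p&=[\,T(\cdot)\mapsto\mathit{Le}(p,\cdot),\;Z(\cdot)\mapsto Z^A(p,\cdot)\,].
\end{aligned}
$$

The *race system* is

$$
\begin{aligned}
\mathit{Le}(p,q)&=_\mu F_T(p)\,e_q & Z^E(z,q)&=_{\sigma(Z)}F_Z(z)\,e_q\\
\mathit{Lt}(p,q)&=_\nu\bigl(F_T^\partial(q)\wedge F_T^\partial(c)\bigr)\,d_p\qquad & Z^A(p,z)&=_{\bar\sigma(Z)}F_Z^\partial(z)\,d_p .
\end{aligned}
$$

The conjunct $F_T^\partial(c)$ is the reset from §2.2. Declare $Y^E\prec Z^E$ and $Y^A\prec Z^A$ whenever $Y$ has smaller priority than $Z$. These priorities lie in $\{2,\dots,h+1\}$, so the height is at most $h$. The specification is $\mathit{Le}(a(\bar x),c)$.

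### 4.2 Order-Invariant Verdicts

The method of §2.1 works at every level, and no other method expresses more.

**Theorem 4.2 (Invariance captures alternation depth).** *A query is defined by an order-invariant specification over a rule set whose declaration has height at most $h$ if and only if it belongs to $\mathrm{AD}_{h+1}$.*

### 4.3 Separations over the Integers

**Theorem 4.3 (The classes differ over LIA).** *Over LIA,*

$$\mathrm{AD}_h\subsetneq\Delta_{h+1}\subsetneq\mathrm{AD}_{h+1},$$

*and neither $\Sigma_{h+1}$ nor $\Pi_{h+1}$ is contained in $\Delta_{h+1}$. Moreover, no computably enumerable family of specifications over order-independent rule sets of height at most $h$ defines every $\Delta_{h+1}$ set of integers.*

The evaluation game of an LIA system has an LIA-definable arena. For users who declare no order, Theorems 4.1–4.3 therefore have three consequences.

- Order-independent semantics are strictly more expressive than stratified ones. No sound, decidable test for independence retains all of their expressive power.
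- Every Büchi game on an LIA-definable arena has an order-invariant specification of its winning region. For some of these games, the auxiliary relations must depend on the order.
- Some games with the objective "if $a$ holds infinitely often, then so does $b$" have no order-invariant specification. Indeed, such games define all of $\Pi_3$, whereas $\mathrm{AD}_2\subseteq\Delta_3$.

### 4.4 Checking That the Order Is Irrelevant

A closed query is *valid* if it holds in every structure of $\mathcal K$.

**Theorem 4.4 (The cost of checking).** *For the empty declaration, under computable many-one reductions:*

1. *checking order-independence is equivalent to validity of closed $\Sigma_2$ queries;*
2. *checking order-invariance is equivalent to validity of arbitrary closed $\mu$CLP queries.*

Thus, an invariant verdict can be computed at alternation depth two, but establishing its invariance is as hard as the whole logic.

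## 5 BEYOND PARTIAL ORDERS

### 5.1 Arbitrary Sets of Orders

Let $W$ be a finite nonempty set of signed symbols, whose arities we may choose. For orders $\pi$ and $\rho$ on $W$, write $\pi\sqsubseteq\rho$ if every $\nu$-symbol that precedes a $\mu$-symbol in $\pi$ also precedes that symbol in $\rho$. For a set $O$ of orders, define

$$\mathrm{conv}(O)=\{\tau:\ \pi\sqsubseteq\tau\sqsubseteq\rho\text{ for some }\pi,\rho\in O\}.$$

If $\tau$ has $k$ blocks, let $\mathrm{class}(\tau)$ be $\Sigma_k$ when $\tau$ begins with $\mu$, and $\Pi_k$ otherwise.

The value of a positive formula grows along $\sqsubseteq$. A positive specification that is correct on $O$ is therefore correct on $\mathrm{conv}(O)$. This is the only obstruction.

**Theorem 5.1 (Convex hulls determine expressiveness).** *Let $O$ be a nonempty set of orders on $W$. Some positive formula over some signed system on $W$ defines $Q$ under every order in $O$ if and only if $Q\in\mathrm{class}(\tau)$ for every $\tau\in\mathrm{conv}(O)$.*

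### 5.2 Almost All Orders

The limits in §4 are caused by a small fraction of the orders. We can avoid them by making many copies of each variable and letting the copies vote.

**Theorem 5.2 (A random order suffices).** *Let $0<\varepsilon<1$. Every $\mu$CLP with $n$ variables can be transformed into a signed system with $O(n^2\log(2n/\varepsilon))$ copies of each variable, such that under all but an $\varepsilon$-fraction of orders, every copy has the meaning of its original. Arities are unchanged, and the size is polynomial in the original size and $\log(1/\varepsilon)$.*

The *failure rate* of a specification for $Q$ is the fraction of orders under which it does not define $Q$. In the next theorem $Q$ is fixed, $N$ tends to infinity, and arities are unrestricted.

**Theorem 5.3 (Optimal failure rates).**

1. *Let $Q$ be $\mu$CLP-definable but not in $\mathrm{AD}_2$. The least failure rate over rule sets with $N$ relations lies between $2^{-N}$ and $2^{-N+O(\log N)}$.*
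2. *Let $Q\in\Sigma_3\setminus\Pi_3$. The least failure rate of positive specifications over signed systems with $N$ variables is $(4/5)^{N+o(N)}$.*

## 6 RELATED WORK

*SemGuS and $\mu$CLP.* The ordered semantics, its encoding, and its equivalence with $\mu$CLP are due to Murphy et al. [12]. Our probe is a version of their two-relation example of order dependence. Kura and Unno [8] use games to analyze methods for solving $\mu$CLPs whose order is given.

*Reordering Equations.* Mader [10] and Neele and van de Pol [13] are the closest earlier work. They show that adjacent equations of one sign can be exchanged, give independence conditions for exchanging blocks, and prove inequalities for exchanges of opposite signs. Lemma A.3 is a form of those inequalities. Their results concern a given system. Theorem 5.1 provides a converse at the level of definability, and Theorems 4.1 and 4.2 give the exact expressive power of systems that tolerate reordering.

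*Stage Comparison and Logic Programming.* Comparing ranks by interleaving two games comes from Moschovakis's stage comparison theorem [11]. With the empty declaration, order-independence is analogous to totality of Van Gelder's alternating fixpoint [17]. Flum, Kubierschky, and Ludäscher [4] use draw-free games to show that well-founded Datalog can be made total on finite structures. Our race also removes draws. The reset lets it work on arbitrary structures and at every alternation level.

*Ambiguous Classes.* In the modal and tree settings, $\Delta_2$ is the alternation-free fragment [1, 7]. Santocanale and Arnold [14] showed that the corresponding statement fails at higher levels. Theorem 4.1 characterizes these classes at every level for first-order systems. It uses pairs of positions, so it makes no claim about the modal calculus. The universal relations and the separation $\Sigma_k\ne\Pi_k$ used in Theorem 4.3 are due to Lubarsky [9] and Bradfield [2].

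*Amplification.* Replication followed by voting is a standard way to obtain reliability. Theorem 5.2 applies it to the positions of equations, using Valiant's polynomial-size monotone threshold formulas [16].

## 7 CONCLUSION

The order in SemGuS$^\mu$ can be omitted from a specification exactly up to alternation depth two. Each further level requires one more member in an alternating chain. Requiring the whole semantics to be independent of the order gives the ambiguous classes instead. These results concern expressiveness. We have not measured how the constructions affect solvers.

## A PROOFS OF THEOREMS

We begin with three lemmas.

**Lemma A.1 (Stopping).** *Suppose that an evaluation game is stopped at certain atoms, each awarded to the player who wins from it. The winners of all positions are unchanged. In particular, the meaning of a component depends only on the order within it and the meanings of the lower components, namely those it calls.*

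*Proof.* The stopped game is determined. Its winner follows a winning strategy and, on reaching a stopping atom, continues with a winning strategy from that atom. This wins the original game because the winner of a play depends only on its tail. □

**Lemma A.2 (Sorting).** *A partial order of height $h$ on signed variables has a completion whose winning condition is given by priorities in $\{1,\dots,h+1\}$. If every alternating chain with $h$ members begins with $\mu$, priorities in $\{1,\dots,h\}$ suffice. The dual statements hold with the signs exchanged and the priorities shifted up by one.*

*Proof.* Let $\ell(X)$ be the length of a longest alternating chain ending at $X$. Let $p(X)$ be the least number at least $\ell(X)$ whose parity matches the sign of $X$. Thus $p(X)\le\ell(X)+1$.

Suppose $X\prec Y$. If their signs agree, replacing the last member $X$ of a chain by $Y$ shows $\ell(X)\le\ell(Y)$, so $p(X)\le p(Y)$. If their signs differ, then $p(X)\le\ell(X)+1\le\ell(Y)\le p(Y)$. Sorting by $p$, and breaking ties by any completion, therefore gives a completion.

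Under the additional hypothesis, a variable with $\ell(X)=h$ has the sign that matches $h$, so $p(X)=h$. □

**Lemma A.3 (Monotonicity).** *If $\pi\sqsubseteq\rho$, a positive formula that holds under $\pi$ holds under $\rho$.*

*Proof.* Eve wins an infinite play exactly when some recurring $\nu$-variable precedes all recurring $\mu$-variables. This property passes from $\pi$ to $\rho$. □

### Theorem 4.1 (Independence captures the ambiguous classes)

*Proof. Necessity.* Assign priorities in $\{1,\dots,h+1\}$ to the encoding by applying Lemma A.2 separately to each sheet. We claim that in the resulting system, every $R$ and $\overline R$ has the value that it has under all completions.

Proceed upward through the components. Fix a sheet, and stop the game at atoms of lower components, whose values are correct by induction. The priorities on the sheet come from a completion on its component. This extends to a completion of the whole declaration, since different components are incomparable. The stopped game is the same as under that completion, so Lemma A.1 proves the claim.

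Both the specification and its negation are positive formulas in the variables $R$ and $\overline R$. Hence the query is in $\Delta_{h+1}$. This translation is computable.

*Sufficiency.* Fix a structure and consider the system with variables $T$ and $Z$ from §4.1. For a set $S$ of arguments of $T$, let $\Gamma(S)$ be the set of $p$ for which $F_T(p)$ holds when $T$ is interpreted as $S$ and the $Z$-equations are then solved. The operator $\Gamma$ is monotone, and the solution for $T$ is its least fixed point.

Put $S_\alpha=\Gamma(S_{<\alpha})$, where $S_{<\alpha}=\bigcup_{\beta<\alpha}S_\beta$. Let $|p|$ be the least ordinal $\alpha$ with $p\in S_\alpha$, or $\infty$ if there is none.

A *lap from $p$* is the game from $F_T(p)$, stopped at the first atom $T(p')$. Its *runner* is the player in Eve's role. A lap that never reaches such an atom is won *outright* by one of the players, at a literal or according to the priorities of the $Z$'s. Applying Fact 3.1 with $T$ as a background relation gives:

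- **(a)** If $|p|<\infty$, the runner can force an outright win or a stop with $|p'|<|p|$.
- **(b)** If $\alpha<|p|$, the opponent can force an outright win or a stop with $|p'|\ge\alpha$.

In the race system, $\mathit{Le}(p,q)$ starts a lap from $p$ with Eve as runner. A stop at $p'$ leads to $\mathit{Lt}(p',q)$. At $\mathit{Lt}(p,q)$, Adam chooses $r\in\{q,c\}$ and runs a lap from $r$. A stop at $q'$ leads to $\mathit{Le}(p,q')$. An infinite lap unfolds only variables $Z^E$ or only variables $Z^A$, so every completion awards it to its outright winner.

Since $C$ is true, $|c|<\infty$. Hence $\|q\|=\min(|q|,|c|)$ is an ordinal for every $q$. Call $\mathit{Le}(p,q)$ *good* if $|p|\le\|q\|$, and call $\mathit{Lt}(p,q)$ *good* if $|p|<\|q\|$.

*Eve wins from good atoms.* At a good $\mathit{Le}(p,q)$, she uses (a). Any stop has $|p'|<|p|\le\|q\|$, so the next atom is good.

At a good $\mathit{Lt}(p,q)$, either choice by Adam satisfies $|p|<|r|$. She uses (b) with $\alpha=|p|$. Any stop has $|p|\le|q'|$. Since also $|p|<|c|$, the next atom is good.

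The ordinal $|p|$ decreases in each of her laps and is unchanged in his. There are therefore finitely many laps, and she wins the last one outright.

*Adam wins from the other $\mathit{Le}$- and $\mathit{Lt}$-atoms.* At $\mathit{Le}(p,q)$ with $\|q\|<|p|$, he uses (b) with $\alpha=\|q\|$. Any stop has $\|q\|\le|p'|$, so the next atom is not good.

At $\mathit{Lt}(p,q)$ with $\|q\|\le|p|$, he chooses $r$ with $|r|=\|q\|$ and uses (a). Any stop has $\|q'\|<\|q\|\le|p|$, so the next atom is not good.

The ordinal $\|q\|$ decreases in each of his laps and is unchanged in hers. Again there are finitely many laps, and he wins the last one outright.

Thus $\mathit{Le}$ and $\mathit{Lt}$ have the same meaning under all completions. Stopping the game at their atoms, Lemma A.1 gives the same conclusion for every $Z^E$ and $Z^A$.

It remains to check the specification. If $Q(\bar x)$ fails, then $|a(\bar x)|=\infty$, so $\mathit{Le}(a(\bar x),c)$ is false. If $Q(\bar x)$ holds, then $|b(\bar x)|=\infty$. Since $c\in\Gamma(S_{<|c|})$, it follows that $|a(\bar x)|<|c|$, so $\mathit{Le}(a(\bar x),c)$ is true. □

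The argument used only that infinite laps go to their outright winners. It therefore applies to any placement of the race that puts the $Z^E$'s on one alternating chain and the $Z^A$'s on another.

### Theorem 4.2 (Invariance captures alternation depth)

*Proof.* For necessity, apply Lemma A.2 to one sheet of each component. This gives a completion with at most $h+1$ blocks on every sheet, and an invariant specification defines its query under that completion.

For sufficiency, take an ordered rule set with at most $h+1$ blocks per sheet, and replace its components from the bottom up. For each component, introduce fresh alternating chains

$$u_1\prec\cdots\prec u_h,\qquad v_1\prec\cdots\prec v_h,$$

where $u_1$ has sign $\mu$ and $v_1$ has sign $\nu$. Place the sheet that begins with $\mu$ on $(u_1,v_1,\dots,v_h)$. Place the dual sheet on $(v_1,u_1,\dots,u_h)$, and add the probe $[v_1<u_1]$.

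Under any completion, the first sequence is increasing if the probe is false, and the second is increasing if the probe is true. Let $X$ be a variable of the first sheet and $X'$ its dual. Then

$$\bigl(\neg[v_1<u_1]\wedge X\bigr)\vee\bigl([v_1<u_1]\wedge\neg X'\bigr)$$

has the original meaning of $X$, provided that the lower relations have their original meanings.

Redefine each relation of the component by this formula or its negation, as appropriate. The placed equations call lower components through their redefined relations. Every cycle then lies within one signed system, so the result is a rule set, with a declaration of height $h$. By induction and Lemma A.1, all original relations keep their meanings under every completion. The original specification is therefore invariant. □

### Theorem 4.3 (The classes differ over LIA)

*Proof.* A total order on each component, with at most $h$ blocks, is an order-independent declaration of height at most $h$ by Lemma A.1. Theorems 4.1 and 4.2 now give $\mathrm{AD}_h\subseteq\Delta_{h+1}\subseteq\mathrm{AD}_{h+1}$.

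Put $k=h+1$. We recall the construction of a universal $\Sigma_k$ relation [2, 9]. Number the positions of the games of all LIA definitions with priorities in $\{1,\dots,k\}$. Give priority $k$ to positions that are not variable atoms, and treat each literal as a dead end owned by its loser.

Ownership, priorities, and moves are decidable. Horn clauses over LIA simulate counter machines, so they define every decidable relation, including the complement $\mathit{NoMove}$ of the move relation. Give these clauses priority 1. For $i=1,\dots,k$, add with priority $i$ the equation

$$
\begin{aligned}
W_i(v)={}&\bigl(\mathit{Eve}(v)\wedge\exists w.\,\mathit{Move}(v,w)\wedge G(w)\bigr)\\
&\vee\bigl(\mathit{Adam}(v)\wedge\forall w.\,\mathit{NoMove}(v,w)\vee G(w)\bigr),
\end{aligned}
$$

where $G(w)=\bigvee_j(\mathit{Priority}_j(w)\wedge W_j(w))$. Once stopped at the Horn atoms, this game simulates the numbered games, so $G$ defines Eve's winning region. We obtain $U\in\Sigma_k$ such that $U(e,\cdot)$ is the set given by the $e$-th unary $\Sigma_k$ definition.

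The set $\{e:U(e,e)\}$ lies in $\Sigma_k$. Its complement differs from every $U(e,\cdot)$, so the set is not in $\Pi_k$. Thus neither $\Sigma_k$ nor $\Pi_k$ is contained in $\Delta_k$. Since $\Sigma_k\subseteq\mathrm{AD}_k$, we have $\Delta_k\ne\mathrm{AD}_k$.

Now let $Q_0,Q_1,\dots$ be the sets defined by a computably enumerable family as in the statement. The necessity proof of Theorem 4.1 computes indices $f(n)$ and $g(n)$ of $\Sigma_k$ definitions of $Q_n$ and its complement. Put

$$D=\{n\ge0:U(g(n),n)\}.$$

Its complement is $\{n<0\}\cup\{n\ge0:U(f(n),n)\}$. The graphs of $f$ and $g$ are Horn-definable, so $D\in\Delta_k$. But $D$ differs from $Q_n$ at $n$.

Finally, the $\mathrm{AD}_h$ definitions form such a family, so $\mathrm{AD}_h\ne\Delta_{h+1}$. □

### Theorem 4.4 (The cost of checking)

*Proof of (1).* In the encoding, give every $R$ priority 1 and every $\overline R$ priority 2. This is the system from the necessity proof of Theorem 4.1. If the rule set is order-independent, that proof shows that the $\Sigma_2$ query

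$$\bigwedge_R\forall\bar x.\;R(\bar x)\vee\overline R(\bar x)$$

is valid. Conversely, a play won by Eve with these priorities unfolds $\mu$-variables only finitely often, so she wins it under every order. If the query is valid, each atom is therefore true under all orders or false under all orders.

For the reverse reduction, name a given closed $\Sigma_2$ query by a variable $C$ of priority 1, and merge the variables of priority 1 into $T$. Add the disjunct $T(p)$ to $F_T(p)$. This preserves the least solution and lets a runner *stall*, by stopping at the argument from which the lap began. Form the race system.

If the query is valid, then $|c|<\infty$ in every structure. This is all that the independence argument in Theorem 4.1 required.

Otherwise, $|c|=\infty$ in some structure. In a lap from an argument of rank $\infty$, the opponent can force an outright win or another argument of rank $\infty$, because the solution for $T$ is a fixed point of $\Gamma$. Starting at $\mathit{Le}(c,c)$, either player can use this strategy as opponent and stall as runner. That player then wins outright or produces infinitely many laps. Hence Adam wins when $\mathit{Le}$ comes first, and Eve wins when $\mathit{Lt}$ comes first. The race is not order-independent.

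*Proof of (2).* To express invariance in $\mu$CLP, take one copy of the encoding for each order, and assert that all copies of the specification agree.

Conversely, given a closed $\mu$CLP query $Q$, compute a $\Sigma_k$ definition of $\neg Q$ with $k\ge2$. Place it on fresh symbols $w_1,\dots,w_k$ of alternating signs. Conjoin its defining formula with probes and negated probes asserting $w_1<\cdots<w_k$. The resulting specification equals $\neg Q$ under this order and is false under all others. It is invariant exactly when $Q$ is valid. □

### Theorem 5.1 (Convex hulls determine expressiveness)

*Proof.* By Lemma A.3, a positive formula that defines $Q$ throughout $O$ also defines it under every $\tau\in\mathrm{conv}(O)$. This proves necessity.

For sufficiency, first fix $\pi\sqsubseteq\rho$ in $O$. Let $u$ range over $\mu$-symbols and $v$ over $\nu$-symbols. Let $\prec$ be the transitive closure of

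$$\{(v,u):v<_\pi u\}\cup\{(u,v):u<_\rho v\}.$$

The order $\pi$ satisfies these constraints, so $\prec$ is a partial order. Its completions are exactly the orders $\tau$ with $\pi\sqsubseteq\tau\sqsubseteq\rho$, all of which lie in $\mathrm{conv}(O)$. Let $h$ be its height. There are three cases.

- *All longest alternating chains begin with $\mu$.* Lemma A.2 and the hypothesis give $Q\in\Sigma_h$. Place a system for $Q$ on one of these chains.
- *All of them begin with $\nu$.* Dually, $Q\in\Pi_h$, and we place its system on one of these chains.
- *Both kinds occur.* Lemma A.2 and its dual give $Q\in\Delta_{h+1}$. Place the race system with the $Z^E$'s on a longest chain beginning with $\nu$, and the $Z^A$'s on one beginning with $\mu$. Place $\mathit{Le}$ and $\mathit{Lt}$ on any symbols of the right signs.

In each case we obtain a positive formula $\theta_{\pi,\rho}$ that defines $Q$ under every order between $\pi$ and $\rho$.

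Place all these systems side by side, together with all probes, and set

$$\mathit{Above}_\pi=\bigwedge_{v<_\pi u}[v<u],\qquad \mathit{NotBelow}_\rho=\bigvee_{u<_\rho v}[v<u].$$

Under an order $\tau$, these positive formulas express $\pi\sqsubseteq\tau$ and $\tau\not\sqsubseteq\rho$. Take the specification

$$\bigvee_{\pi\in O}\Bigl(\mathit{Above}_\pi\wedge\bigwedge_{\rho\in O,\ \pi\sqsubseteq\rho}\bigl(\mathit{NotBelow}_\rho\vee\theta_{\pi,\rho}\bigr)\Bigr).$$

Under $\tau\in O$, it reduces to $\bigvee_{\pi\sqsubseteq\tau}\bigwedge_{\rho\sqsupseteq\tau}\theta_{\pi,\rho}$, with indices in $O$. Both index sets contain $\tau$, and every remaining $\theta_{\pi,\rho}$ defines $Q$. So the specification defines $Q$. □

### Theorem 5.2 (A random order suffices)

*Proof.* Let the variables be $X_1<\cdots<X_n$. Put

$$s=\lceil n\ln(2n/\varepsilon)\rceil,\qquad m=2ns,\qquad r_i=(2i-1)s.$$

Make $m$ copies of each equation, keeping its sign. In all right-hand sides, replace each atom of $X_i$ by a vote of its copies at the same arguments. The vote requires $r_i$ true copies if $X_i$ has sign $\nu$, and $m-r_i+1$ if it has sign $\mu$. Each vote has a monotone formula of size polynomial in $m$ [16].

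In the game on a monotone formula, Eve can force the play into any set of atoms whose truth satisfies the formula. Adam can force it into any set whose falsity falsifies the formula.

Given an order, call the $r_i$-th earliest copy of $X_i$ its *pivot*. If $X_i$ has sign $\nu$, Eve can force a copy no later than the pivot, and Adam can force one no earlier. If it has sign $\mu$, these abilities are reversed.

Suppose that the pivots occur in the order $1,\dots,n$. Let Eve follow a winning strategy for the original system, and play the votes as just described. In an infinite play, let $i$ be the least recurring index. Then $X_i$ has sign $\nu$, and some copy no later than its pivot recurs. Every recurring $\mu$-copy belongs to an index $j>i$ and is no earlier than the pivot of $j$. Hence Eve wins. The argument for Adam is symmetric, so every copy has its original meaning.

To generate a uniform order, give the copies independent uniform times in $[0,1]$. The pivots are correctly ordered if, for every $i$, pivot $i$ has its time in $((i-1)/n,\,i/n]$. The numbers of copies of $X_i$ up to the two endpoints are binomial, with means $r_i-s$ and $r_i+s$. By Hoeffding's inequality, each of the $2n$ conditions fails with probability at most $e^{-2s^2/m}=e^{-s/n}\le\varepsilon/(2n)$. □

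### Theorem 5.3 (Optimal failure rates)

*Proof of (1).* Consider a component with $n$ relations, of which $p$ lie on one side. A uniform order puts that side first with probability $1/\binom np\ge2^{-n}$. These events are independent for different components. Thus at least a $2^{-N}$ fraction of orders have at most two blocks on every sheet. All of them fail, since $Q\notin\mathrm{AD}_2$.

For the upper bound, let $Q\in\Sigma_k$. Take $N$ symbols, $\lfloor N/2\rfloor$ of them of sign $\mu$. Place a system for $Q$ on every sequence of $k$ distinct symbols whose signs alternate beginning with $\mu$. Using probes, let the specification say that some such sequence is increasing and its copy of the defining formula holds.

This is correct whenever an increasing sequence exists, and hence whenever the order has more than $k$ blocks. At most $2N^{k-1}$ sign patterns have at most $k$ blocks. There are $\binom N{\lfloor N/2\rfloor}\ge2^N/(N+1)$ equally likely patterns, which gives the bound.

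*Proof of (2).* Suppose there are $p$ variables of sign $\mu$ and $q=N-p$ of sign $\nu$. If either number is zero, every order fails, so assume both are positive. Put $t=\lceil q/2\rceil$. The probability that an order begins with $t$ variables of sign $\nu$ is

$$\beta=\binom{N-t}{p}\Big/\binom Np,$$

and so is the probability that it ends with $t$ of them.

For the lower bound, condition on the relative order of the $\nu$-variables, which is independent of the sign pattern. Let $\tau_0$ list the first $q-t$ of them, then all $\mu$-variables, then the last $t$. Under $\tau_0$ a positive specification defines a $\Pi_3$ query, so it is wrong in some structure.

If it omits a tuple of $Q$, every order ending with those last $t$ variables is $\sqsubseteq\tau_0$ and omits the same tuple by Lemma A.3. If it includes a tuple outside $Q$, every order beginning with the first $t$ $\nu$-variables is $\sqsupseteq\tau_0$ and includes it too. In either case the conditional failure rate is at least $\beta$.

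For the upper bound, suppose $2\beta<1$. Let $O$ consist of the orders that neither begin nor end with $t$ variables of sign $\nu$. Along $\sqsubseteq$, the initial run of $\nu$-variables can only grow and the final run can only shrink. Hence $\mathrm{conv}(O)=O$.

In an order of $O$, those two runs contain at most $2t-2<q$ variables. Some $\nu$-variable therefore lies between two $\mu$-variables, so the class of the order contains $\Sigma_3$. Theorem 5.1 gives a positive specification with failure rate at most $2\beta$.

It remains to minimize $\beta$. With $z=q/(2N)$, Stirling's formula gives, uniformly in $q$,

$$-\tfrac1N\ln\beta=-z\ln(4z)-(1-z)\ln(1-z)+o(1).$$

The main term is concave on $[0,\tfrac12]$. Its derivative $\ln\frac{1-z}{4z}$ vanishes at $z=1/5$, where the main term equals $\ln(5/4)$. The least failure rate is therefore $(4/5)^{N+o(N)}$. □
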